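# Optimum Noise Suppression without Linearity or Unbiasedness under Moment Conditions on the Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Ogawa and Hirabayashi determined the best *linear unbiased* reconstruction of a signal from finitely many degraded, noisy samples. The noise covariance is $\sigma^2Q_1$, where $Q_1$ is known and may be singular. We compare their reconstruction with *all* measurable ones. The comparison covers every signal and every centered noise law, dependent components included, whose level $\sigma$ lies in a given set and whose standardized $p$-th moment, $2\le p<\infty$, obeys a given nondegenerate bound.

We prove that an improvement exists if and only if three conditions hold together: the error covariance has rank $r\ge3$, the moment order is $p\ge3$, and $\sigma$ is bounded away from $0$ and $\infty$. In all other cases, including the original model, a reconstruction that is never worse agrees with theirs on all possible data. We also determine the exact order of the gain at one signal that a small loss $\delta$ at the others can buy. For $r\ge2$, $2<p<3$ and $\sigma$ bounded away from $0$ and $\infty$, this order is $\delta^{(3-p)/2}$.

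*Keywords and phrases*: Sampling theorem with noisy sampled values, Gauss–Markov theorem, Nonlinear reconstruction, Admissibility, Stein effect

## 1 Introduction

The cardinal series of Whittaker and Shannon [1, 2],

$$f(x)=\sum_{j\in\mathbf Z}f(j)\,\mathrm{sinc}(x-j),\qquad \mathrm{sinc}\,x=\frac{\sin\pi x}{\pi x},\tag{1}$$

recovers a square-integrable signal with frequencies in $[-1/2,1/2]$ from its values at the integers. When the samples are finite in number, degraded and noisy, one can ask only for a good approximation $\hat f$ [3]. Its quality is measured by

$$E\|\hat f-f\|^2.\tag{2}$$

Ogawa and Hirabayashi [4] found all reconstructions that minimize (2) for each individual $f$, under two restrictions. The reconstruction must be linear, and it must be unbiased for the best approximation that noiseless samples allow. Their theorem is the sampling form of best linear unbiased estimation with a singular covariance (compare Rao [5]). Work on removing such restrictions has followed two lines.

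The first line drops linearity and keeps unbiasedness [6–10]. If unbiasedness is required for every covariance, linearity follows from it [8, 9]. If it is required only for the covariances of the model, quadratic estimators enter, and the linear one need no longer have the least variance [6, 9, 10].

The second line drops both restrictions and assumes more about the noise. Stein [11] and James and Stein [12] showed that shrinkage lowers the error in three or more dimensions, for Gaussian noise and also under a fourth-moment condition. Brown [13] treated general location families, and Xu [14] used second and third moments for sign-invariant noise. Fathi, Goldstein, Reinert and Saumard [15] used Stein kernels and zero-bias transforms. These results give sufficient conditions for an improvement.

We drop both restrictions and give a necessary and sufficient condition when the noise is described only by its covariance and a bound on its $p$-th moment. In the model of [4], their general solution remains the general solution among all nonlinear, biased maps. This stays true when $\sigma$ is known, provided $p<3$, and it is true for every $p$ when the error has rank at most two or $\sigma$ is not bounded away from both $0$ and $\infty$. It fails in all remaining cases.

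Section 2 fixes the model, and Section 3 proves this characterization. Section 4 restates it as a sampling theorem. Section 5 gives a quantitative version with sharp orders. The lemmas are proved in Section 6.

## 2 Formulation of the Sampling Problem

Let $\mathbf K$ be $\mathbf R$ or $\mathbf C$, and let the signal $f$ belong to a separable Hilbert space $H_1$ over $\mathbf K$. A bounded operator $A_1$ degrades $f$ into an element of a reproducing kernel Hilbert space, which is sampled at $N$ points. The data are

$$y=Af+\varepsilon,\qquad E\varepsilon=0,\qquad E\varepsilon\varepsilon^*=\sigma^2Q_1.\tag{3}$$

Here $A:H_1\to\mathbf K^N$ is bounded and $Q_1$ is a known positive semidefinite matrix. We call $\sigma$ the *level* of the noise. We write $\mathcal R(T)$ for the range of an operator $T$, $T^\dagger$ for its Moore–Penrose inverse, and $P$ for the orthogonal projection onto $\mathcal R(A^*)$. Put

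$$U=AA^*+Q_1,\qquad V=A^*U^\dagger A,\qquad X=V^\dagger A^*U^\dagger .$$

With probability one, $y$ lies in $\mathcal R(U)=\mathcal R(A)+\mathcal R(Q_1)$. The result to be strengthened is the following. It is stated in [4] over $\mathbf C$, and its proof is the same over $\mathbf R$.

**Theorem A** ([4], Theorem 1, Lemma 6 and Corollary 1). *The linear operators $X'$ that minimize $E\|X'\varepsilon\|^2$ subject to $X'A=P$ are $X+Y(I-UU^\dagger)$, with $Y$ an arbitrary linear operator. The minimum is $J_0=\sigma^2\,\mathrm{tr}\,W$, where $W=XQ_1X^*=V^\dagger-P$. The operator $X$ equals $A^\dagger$ on $\mathcal R(A)$ and vanishes on $Q_1\mathcal R(A)^\perp$.*

Let

$$n=\operatorname{rank}Q_1,\qquad r=\dim\big(\mathcal R(A)\cap\mathcal R(Q_1)\big),\qquad m=n-r.$$

We shall see that $r=\operatorname{rank}W$. If $Q_1$ is nonsingular, then $r=\operatorname{rank}A$. If $r=0$, then $X$ removes all the noise, so **we assume $r\ge1$**. The largest and smallest positive eigenvalues of $W$ are denoted by $\lambda$ and $\mu$.

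Fix a nonempty set $\mathcal S\subseteq(0,\infty)$, an order $2\le p<\infty$, and a constant $K>\sqrt n$. Let $\mathcal F$ be the class of all noise laws that satisfy (3) for some $\sigma\in\mathcal S$, together with

$$E(\varepsilon^*Q_1^\dagger\varepsilon)^{p/2}\le K^p\sigma^p.\tag{4}$$

Since $E\,\varepsilon^*Q_1^\dagger\varepsilon=n\sigma^2$, the class would be empty for $K<\sqrt n$. Thus only the borderline value of $K$ is excluded. For $p=2$, condition (4) is automatic, so the model of [4] is the case $p=2$, $\mathcal S=(0,\infty)$.

Put $\sigma_0=\inf\mathcal S$ and $\sigma_1=\sup\mathcal S$. We call $\mathcal S$ *confined* if $\sigma_0>0$ and $\sigma_1<\infty$. The letters $c,C$ denote positive constants that may change from line to line.

## 3 Optimal Reconstruction Maps

A *reconstruction map* is any Borel map $\Phi:\mathbf K^N\to H_1$. For a signal $f$ and a noise law $F$, its excess error is

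$$D[\Phi;f,F]=E\|\Phi(y)-f\|^2-E\|Xy-f\|^2 .$$

**Definition 1.** *Let $\delta\ge0$. The map $\Phi$ is $\delta$-safe if $D[\Phi;f,F]\le\delta\sigma^2$ for all $f\in H_1$ and all $F\in\mathcal F$, where $\sigma$ is the level of $F$.*

A $0$-safe map is thus one that is never worse than $X$. A linear operator with $X'A=P$ has $D=E\|X'\varepsilon\|^2-J_0$. Theorem A therefore describes the $0$-safe maps of this special kind. The next theorem removes the restriction.

**Theorem 1** (Optimal reconstruction map).

*(a) Suppose that $r\le2$, or $p<3$, or $\mathcal S$ is not confined. Then $\Phi$ is $0$-safe if and only if*

$$\Phi(y)=V^\dagger A^*U^\dagger y+Y(y),\tag{5}$$

*where $Y$ is an arbitrary Borel map that vanishes at every point of $\mathcal R(U)$. In particular, no map improves on $X$.*

*(b) Suppose that $r\ge3$, $p\ge3$, and $\mathcal S$ is confined. Put $\alpha=(r-2)\sigma_0^2/4$ and $b=9K^3\sigma_1/(r-2)$. Then*

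$$\Phi(y)=Xy-\frac{\alpha\mu\,W^\dagger Xy}{b^2+\langle W^\dagger Xy,Xy\rangle}\tag{6}$$

*satisfies, for all $f\in H_1$ and $F\in\mathcal F$,*

$$D[\Phi;f,F]\le-\frac{\mu(r-2)^2\sigma_0^4}{8\,(b^2+\langle W^\dagger f,f\rangle)}<0.\tag{7}$$

The proof has four steps. (i) Lemma 1 introduces coordinates. (ii) Lemmas 2 and 3 turn a safe map into a vector field on $\mathbf R^r$ that satisfies a family of inequalities. (iii) Lemma 4 shows that this field vanishes in case (a). (iv) Lemma 5 supplies the improvement in case (b). The lemmas are proved in Sections 6.1–6.5.

**Lemma 1.** *There is an injective matrix $B=(B_1,B_2)$, with blocks of $r$ and $m$ columns, such that $BB^*=Q_1$ and the following hold.*

*(i) $\mathcal R(U)=\mathcal R(A)+\mathcal R(B_2)$ and $XB_2=0$. The operator $L=XB_1$ is injective, $AL=B_1$, and $W=LL^*$.*

*(ii) The laws in $\mathcal F$ of level $\sigma$ are those of $B\zeta$, where $\zeta=(\xi,\xi')\in\mathbf K^r\times\mathbf K^m$ is centered, $E\zeta\zeta^*=\sigma^2I$, and $E|\zeta|^p\le K^p\sigma^p$.*

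*(iii) Put $h=\Phi-X$. If $f\in\mathcal R(A^*)$, or if $h$ takes its values in $\mathcal R(A^*)$, then*

$$D[\Phi;f,F]=E\big[2\Re\langle L\xi,h(y)\rangle+\|h(y)\|^2\big].\tag{8}$$

*If $\Phi$ is $\delta$-safe, then $D[\Phi;f,F]=D[\Phi;Pf,F]$ for all $f$ and all $F\in\mathcal F$.*

We next build test laws. For $\kappa>\sqrt d$, let $\mathcal L(d,\kappa)$ be the set of finitely supported laws on $\mathbf R^d$ with mean $0$, covariance $I$, and $E|x|^p\le\kappa^p$. Let $a=(1+\kappa/\sqrt d)/2$ and $T=\{-a,0,a\}^d$. Let $F_0$ be the law on $T$ whose coordinates are independent, symmetric, and equal to $0$ with probability $1-a^{-2}$. Then $F_0\in\mathcal L(d,\kappa)$. We write $[v]$ for the unit mass at $v$.

**Lemma 2.** *There are $c_0>0$ and polynomials $k(\cdot,x)$, $x\in T$, of degree at most two, such that $\sum_xF_0(x)k(v,x)x=v$ for all $v\in\mathbf R^d$ and the following holds. If $0\le q\le c_0(1+|v|)^{-p}$, then $|qk(v,x)|\le1/2$ for all $x\in T$, and*

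$$F_{v,q}=\sum_{x\in T}\big(1-qk(v,x)\big)F_0(x)[x]+q[v]\ \in\ \mathcal L(d,\kappa).$$

Thus an outlier can be placed anywhere without changing the first two moments. Unless stated otherwise, we now take $d=r$ and $\kappa=K\sqrt{r/n}$, and we write $\mathcal L=\mathcal L(r,\kappa)$. For any $g:\mathbf R^r\to\mathbf R^r$, put

$$\Delta_g(\theta,F)=\int\big[2\langle x,g(\theta+x)\rangle+|g(\theta+x)|^2\big]\,dF(x),\qquad g_\tau(z)=\frac{g(\tau z)}{\tau}.$$

We call the field $g$ *$\delta$-safe* if $\Delta_g(\theta,F)\le\delta$ for all $\theta\in\mathbf R^r$ and $F\in\mathcal L$. Translates of a $\delta$-safe field are $\delta$-safe.

**Lemma 3.** *Fix $\Phi$ and $f_*\in\mathcal R(A^*)$. Taking real parts componentwise, define*

$$g(z)=\lambda^{-1}\,\Re\,L^*h(Af_*+B_1z),\qquad z\in\mathbf R^r.\tag{9}$$

*(i) Let $\sigma\in\mathcal S$ and $\tau=\sigma\sqrt{n/r}$. For each $F\in\mathcal L$ there is $\tilde F\in\mathcal F$ of level $\sigma$ such that*

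$$D[\Phi;f_*+\tau L\theta,\tilde F]\ge\lambda\sigma^2\Delta_{g_\tau}(\theta,F)\qquad(\theta\in\mathbf R^r).$$

*(ii) If $\Phi$ is $0$-safe and $g\equiv0$, then $h(Af_*+B_2w)=0$ for all $w\in\mathbf K^m$.*

**Lemma 4.** *Let $g$ be a $\delta$-safe field.*

*(i) $\sup|g|\le C\sqrt{1+\delta}$, where $C$ depends only on $r$ and $\kappa$.*

*(ii) Let $\delta=0$. If $r\le2$, or $p<3$, or $g_\tau$ is $0$-safe for arbitrarily large $\tau$, then $g\equiv0$.*

For the opposite direction, let $G:\mathbf K^r\to\mathbf K^r$ be bounded and Borel. With $\xi$ as in Lemma 1, define

$$\Phi_G(y)=Xy-\mu L(L^*L)^{-1}G(L^\dagger Xy),\qquad \Psi_G(\theta)=E\big[|G(\theta+\xi)|^2-2\Re\langle\xi,G(\theta+\xi)\rangle\big].$$

**Lemma 5.** *We have $D[\Phi_G;f,F]\le\mu\Psi_G(L^\dagger f)$. Under the assumptions of Theorem 1(b), the choice $G(z)=\alpha z/(b^2+|z|^2)$ gives*

$$\Psi_G(\theta)\le-\frac{(r-2)^2\sigma_0^4}{8(b^2+|\theta|^2)} .$$

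**Proof of Theorem 1.** (a) A map of the form (5) has $D=0$, because $y\in\mathcal R(U)$ almost surely.

Conversely, let $\Phi$ be $0$-safe. Fix $f_*\in\mathcal R(A^*)$ and define $g$ by (9). By Lemma 3(i), $g_\tau$ is $0$-safe for every $\tau\in\sqrt{n/r}\,\mathcal S$. If $\sigma_0=0$, Lemma 4(i) gives $\sup|g|\le C\tau$ for arbitrarily small $\tau$, so $g\equiv0$. In the other cases, Lemma 4(ii) applied to one of the fields $g_\tau$ gives $g\equiv0$.

Lemma 3(ii) now shows that $h$ vanishes on $Af_*+\mathcal R(B_2)$. As $f_*$ varies, these sets cover $\mathcal R(U)$. This is (5).

(b) Since $W=LL^*$, we have $L(L^*L)^{-1}L^\dagger=W^\dagger$ and $|L^\dagger f|^2=\langle W^\dagger f,f\rangle$. Hence (6) is the map $\Phi_G$ of Lemma 5, and (7) follows. □

**Remark.** The map (6) is the James–Stein rule [12], weighted for a general quadratic loss as in Berger [16]. Part (b) refines a familiar argument, and Xu [14] used third moments earlier under a symmetry assumption. The case $\sigma_0=0$ of part (a) is elementary. The main content of the theorem is that every condition in (b) is necessary, against all measurable maps. To our knowledge, this is new.

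The proof of Lemma 4 uses Blyth's method [17] on a lattice. For $r\le2$ it is the recurrence argument associated with Stein [11] and Brown [18]. Finitely supported test laws have also been used before [9, 19]. For $p<3$, we let the noise law vary with the signal, so that every signal in a large region sends a rare outlier to one and the same data point. At distance $R$, these outliers cost about $R^{1-p}$, whereas shrinkage gains only about $R^{-2}$ on average. The two orders meet at $p=3$.

The test laws are discrete and in general have dependent components. Part (a) makes no claim about smaller classes, such as Gaussian or independent noise.

## 4 Sampling Theorem under the Nonlinear Criterion

Let $e_1,\dots,e_N$ be the standard basis of $\mathbf K^N$, and let $u_j=Xe_j$ be the reconstruction functions of [4]. Expanding (5) and (6) in this basis gives the following.

**Corollary 1** (Sampling theorem with real pulse). *Under the assumptions of Theorem 1(a), every $0$-safe reconstruction is given, for all data $y\in\mathcal R(U)$, by*

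$$\hat f=\sum_{j=1}^Ny_ju_j.\tag{10}$$

*Under the assumptions of Theorem 1(b), the formula*

$$\sum_{j=1}^Ny_j\Big(u_j-\frac{\alpha\mu}{b^2+y^*X^*W^\dagger Xy}\,W^\dagger u_j\Big)$$

*has a strictly smaller error (2) than (10), for every signal and every law in $\mathcal F$.*

The ideal pulse is the case $A_1=I$. For example, let $H_1$ be the band-limited space of (1), take samples at $1,\dots,N$, and let $Q_1=I$. Then $X=A^*$, $W=P$ and $r=N$, and (10) is the truncated cardinal series. It can be improved over $\mathcal F$ exactly when $N\ge3$, $p\ge3$ and $\mathcal S$ is confined. In that case it suffices to multiply it by $1-\alpha/(b^2+|y|^2)$.

## 5 Gain at One Signal and Loss at the Others

Theorem 1(a) leaves open whether a very small loss could buy a large gain. Questions of this form go back to Hodges and Lehmann [20], and Bickel [21] studied them for Gaussian noise. Define

$$\Gamma(\delta)=\sup_{\Phi\ \delta\text{-safe}}\ \sup_{f\in H_1}\ \inf_{F\in\mathcal F}\ \frac{-D[\Phi;f,F]}{\sigma^2}.$$

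This is the largest gain that a $\delta$-safe map can guarantee at a single signal.

**Theorem 2** (Gain and loss). *If $p=2$, or if $\mathcal S$ is not confined, then $\Gamma(\delta)=0$ for every $\delta\ge0$. If $p>2$ and $\mathcal S$ is confined, then*

$$c\,\psi(\delta)\le\Gamma(\delta)\le C\,\psi(\delta)$$

*for all sufficiently small $\delta>0$. The constants depend on $A,Q_1,\mathcal S,p,K$, and $\psi$ is given by the following table.*

| Rank | Moment order | $\psi(\delta)$ |
|---|---|---|
| $r=1$ | $p>2$ | $\delta^{1/2}$ |
| $r\ge2$ | $2<p<3$ | $\delta^{(3-p)/2}$ |
| $r=2$ | $p=3$ | $(\log(1/\delta))^{-2}$ |
| $r=2$ | $p>3$ | $(\log(1/\delta))^{-1}$ |
| $r\ge3$ | $p\ge3$ | $1$ |

In the model of [4], therefore, no finite loss factor buys a guaranteed gain at even one signal. The upper bounds in the first and fourth rows come from the classical recurrence argument. The second and third rows are caused by outliers.

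We use two more lemmas, proved in Sections 6.6 and 6.7.

**Lemma 6.** *Let $(r,p)$ belong to one of the first four rows. If $\delta>0$ is small and $g$ is a $\delta$-safe field, then $-\Delta_g(0,F_0)\le C\psi(\delta)$. The constant and the range of $\delta$ depend only on $r,p,\kappa$.*

**Lemma 7.** *Let $p>2$, $s=\min(p,3)$, $\sigma_1<\infty$ and $b\ge1$. Let $\Theta\in C^2[b,\infty)$ be positive, with*

$$0\le t\Theta'(t)\le\Theta(t),\qquad t^2|\Theta''(t)|\le2\Theta(t).\tag{11}$$

*Put $t(z)=\sqrt{b^2+|z|^2}$ and $G(z)=\Theta(t(z))\,z/t(z)^2$. Then, with $t=t(\theta)$ and $\Theta=\Theta(t)$,*

$$t^2\Psi_G(\theta)\le-2\sigma^2\Big[(r-2)\Theta+t\Theta'+\frac{b^2}{t^2}\Theta\Big]+C\Big[\Theta t^{2-s}+\frac{\Theta(b)}{b}t^{3-p}+\Theta^2\Big].\tag{12}$$

*The constant $C$ depends only on $r,p,K,\sigma_1$.*

**Proof of Theorem 2.** Taking $\Phi=X$ shows that $\Gamma\ge0$.

*Upper bounds.* Let $\Phi$ be $\delta$-safe, and suppose that $D[\Phi;f_*,F]\le-\gamma\sigma^2$ for all $F\in\mathcal F$. By Lemma 1(iii), we may assume $f_*\in\mathcal R(A^*)$. Define $g$ by (9). For each $\tau\in\sqrt{n/r}\,\mathcal S$, Lemma 3 shows that $g_\tau$ is $(\delta/\lambda)$-safe and that

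$$\gamma\le-\lambda\Delta_{g_\tau}(0,F)\le\frac{2\lambda\sup|g|}{\tau}\int|x|\,dF(x)\qquad(F\in\mathcal L).\tag{13}$$

By Lemma 4(i), $g$ is bounded, and $g\equiv0$ if $\sigma_0=0$. If $\sigma_1=\infty$, let $\tau\to\infty$ in (13). If $p=2$, let $F$ be $F_0$ dilated by $R$ with probability $R^{-2}$, and $[0]$ otherwise. This law belongs to $\mathcal L$, and $\int|x|\,dF\to0$ as $R\to\infty$. In all three cases $\gamma\le0$.

For the first four rows, apply Lemma 6 to the first inequality in (13). For the last row, use $\gamma\le\mathrm{tr}\,W$.

*Lower bounds.* The last row follows from (7) at $f=0$. For the other rows we apply Lemma 7 to a profile $\Theta$ that contains a parameter $\eta>0$. We first fix $b\ge e$ large and then take $\eta$ small.

Each profile below satisfies (11), together with $\eta\le\Theta(b)\le b\eta$ and $(r-1)\Theta(b)+b\Theta'(b)\ge\Theta(b)$. Hence (12) at $\theta=0$ gives

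$$b^2\Psi_G(0)\le\Theta(b)\big[-2\sigma^2+C(2b^{2-s}+\Theta(b))\big]\le-\sigma^2\eta .$$

By Lemma 5, the gain at $f=0$ is at least $c\eta$. It remains to bound $\sup\Psi_G$.

(1) Let $r=1$, and take $\Theta=\eta t$. Then $G$ is the gradient of the convex function $\eta t(z)$. Therefore

$$E\Re\langle\xi,G(\theta+\xi)\rangle=E\Re\langle\xi,G(\theta+\xi)-G(\theta)\rangle\ge0.$$

Since $|G|\le\eta$, we get $\sup\Psi_G\le\eta^2$.

(2) Let $r\ge2$ and $2<p<3$, and take $\Theta=\eta t^{3-p}$. The right side of (12) is at most

$$-2\sigma_0^2(3-p)\Theta+2Cb^{2-p}\Theta+C\Theta^2\le-c\Theta+C\Theta^2 .$$

It can be positive only if $t\ge c\eta^{-1/(3-p)}$. In that range, $\Psi_G\le C\eta^2t^{4-2p}\le C\eta^{2/(3-p)}$.

(3) Let $r=2$ and $p=3$, and take $\Theta=\eta\log t$. The right side of (12) is at most

$$-2\sigma_0^2\eta+2C\eta\,\frac{\log b}{b}+C\eta^2\log^2t\le-c\eta+C\eta^2\log^2t.$$

It can be positive only if $\log t\ge c\eta^{-1/2}$. In that range, $\Psi_G\le C/t\le Ce^{-c/\sqrt\eta}$.

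(4) Let $r=2$ and $p>3$. Put $\nu=\frac12\min(1,p-3)$ and take

$$\Theta=\eta\big(2-(b/t)^\nu\big)+C_1\eta^2\log t,\qquad C_1\eta\le\tfrac12 .$$

Here $\Theta\ge\eta$, $t\Theta'\le\eta$ and $t^2|\Theta''|\le5\eta/4$, so (11) holds. While $C_1\eta\log t\le1$, we have $\Theta\le3\eta$, and the right side of (12) is at most

$$-2\sigma_0^2\big(\nu\eta(b/t)^\nu+C_1\eta^2\big)+C\big(6\eta t^{-2\nu}+9\eta^2\big).$$

Since $t^{-2\nu}\le b^{-2\nu}(b/t)^\nu$, this is nonpositive when $b$ and $C_1$ are large constants. For larger $t$, we have $\Psi_G\le C(\Theta+\Theta^2)/t^2\le C/t\le Ce^{-1/(C_1\eta)}$.

In each case, take $\eta$ to be a small constant multiple of $\psi(\delta)$. Then $\mu\sup\Psi_G\le\delta\sigma_0^2$ for small $\delta$, so $\Phi_G$ is $\delta$-safe by Lemma 5. □

## 6 Proofs of Auxiliary Results

### 6.1 Proof of Lemma 1

Factor $Q_1=BB^*$ with $B$ injective on $\mathbf K^n$. The subspace $\{z:Bz\in\mathcal R(A)\}$ has dimension $r$. After a unitary change of coordinates, it equals $\mathbf K^r\times\{0\}$. Its orthogonal complement is $B^*\mathcal R(A)^\perp$. Hence

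$$\mathcal R(B_1)=\mathcal R(A)\cap\mathcal R(Q_1),\qquad \mathcal R(B_2)=Q_1\mathcal R(A)^\perp.$$

Theorem A gives $XB_2=0$ and $L=A^\dagger B_1$, and (i) follows.

A centered noise with covariance $\sigma^2Q_1$ lies in $\mathcal R(B)$ almost surely. For $\varepsilon=B\zeta$, we have $\varepsilon^*Q_1^\dagger\varepsilon=|\zeta|^2$. This proves (ii).

Finally, $Xy=Pf+L\xi$, and $L\xi$ is orthogonal to $f-Pf$. Expanding the squares gives (8). If $\Phi$ is $\delta$-safe, then $E\|h(y)\|^2<\infty$, and the same expansion gives

$$D[\Phi;f,F]=D[\Phi;Pf,F]-2\Re\langle Eh(y),f-Pf\rangle .$$

Multiplying $f-Pf$ by a real number leaves $y$ unchanged. Since $D$ is bounded above, the last term must vanish. □

### 6.2 Proof of Lemma 2

A polynomial of degree at most two that vanishes on $T$ is zero. These polynomials therefore form a Hilbert space under the inner product of $L^2(F_0)$. Let $k$ be its reproducing kernel, so that

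$$\sum_{x\in T}F_0(x)k(v,x)\pi(x)=\pi(v)$$

for each such polynomial $\pi$. This gives the stated identity. It also shows that $F_{v,q}$ and $F_0$ have the same moments of orders $0$, $1$ and $2$.

Since $|k(v,x)|\le C(1+|v|)^2$ and $p\ge2$, a small $c_0$ ensures $|qk|\le1/2$. Then $F_{v,q}$ is a probability law. Its $p$-th moment is at most $(a\sqrt d)^p+c_0$, which does not exceed $\kappa^p$ for small $c_0$. □

### 6.3 Proof of Lemma 3

Let $x$ have law $F$. If $m\ge1$, put $\tau'=\sigma\sqrt{n/m}$, let $x'$ have a law in $\mathcal L(m,K\sqrt{m/n})$, and let $O$ be a unitary matrix on $\mathbf K^m$. Define

$$\zeta=\begin{cases}(\tau x,0)&\text{with probability }r/n,\\ (0,\tau'Ox')&\text{with probability }m/n.\end{cases}$$

This vector is centered, with $E\zeta\zeta^*=\sigma^2I$ and $E|\zeta|^p\le K^p\sigma^p$. Let $\tilde F$ be the law of $B\zeta$, and take the signal $f_*+\tau L\theta$.

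On the second branch, $\xi=0$, so the integrand in (8) is $\|h(y)\|^2\ge0$. On the first branch, $y=Af_*+B_1z$ with $z=\tau(\theta+x)$. Because $x$ is real and $\|L\|^2=\lambda$,

$$\Re\langle L\xi,h(y)\rangle=\lambda\tau\langle x,g(z)\rangle,\qquad \|h(y)\|^2\ge\lambda|g(z)|^2.$$

Hence $D\ge(r/n)\lambda\tau^2\Delta_{g_\tau}(\theta,F)$, which is (i).

If $g\equiv0$, the cross term in (8) vanishes on both branches. For a $0$-safe map, this gives $E\|h(y)\|^2\le0$. Take $\theta=0$ and $F=F_0$. Since $F_0(0)>0$, we obtain $h(Af_*)=0$.

For $w\ne0$, choose $O$ with $O(|w|e_1)=w$. Give $x'$ the law $F_{v,q}$ of Lemma 2 in dimension $m$, with $v=|w|e_1/\tau'$ and $q>0$. Then $y=Af_*+B_2w$ has positive probability, and (ii) follows. □

### 6.4 Proof of Lemma 4

Let $\Lambda=a\mathbf Z^r$. For a finitely supported function $\chi:\Lambda\to[0,1]$, put

$$d_\chi(z)=\max_{x\in T}|\chi(z-x)-\chi(z)|,\qquad \mathcal E(\chi)=\sum_{z\in\Lambda}d_\chi(z)^2.$$

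Sums over $\theta$ run over $\Lambda$. The constants in this section depend only on $r,p,\kappa$.

**Lemma 8.** *(i) Every field $g$ satisfies*

$$\sum_\theta\chi(\theta)^2\Delta_g(\theta,F_0)\ge c\sum_\theta\chi(\theta)^2|g(\theta)|^2-C\mathcal E(\chi).\tag{14}$$

*(ii) If $g$ is $\delta$-safe, $\chi$ is radial and $\rho\ge1$, then*

$$|g(0)|\sum_\theta\frac{\chi(\theta)^2|\theta|^2}{(\rho+|\theta|)^{p+1}}\le C\mathcal E(\chi)+C\sum_\theta\chi(\theta)^2\big[\delta+(\rho+|\theta|)^{2-2p}\big].\tag{15}$$

*Proof.* Let $\omega(\theta,x)\in[1/2,3/2]$ be arbitrary weights, and consider

$$S=\sum_\theta\chi(\theta)^2\sum_{x\in T}\omega(\theta,x)F_0(x)\big[2\langle x,g(\theta+x)\rangle+|g(\theta+x)|^2\big].$$

Collecting the terms with $\theta+x=z$ gives $S=\sum_z\big[2\langle\beta(z),g(z)\rangle+M(z)|g(z)|^2\big]$, where

$$M(z)=\sum_x\chi(z-x)^2\omega(z-x,x)F_0(x),\qquad \beta(z)=\sum_x\chi(z-x)^2\omega(z-x,x)F_0(x)\,x.$$

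Put $\bar\chi(z)=\max_{x\in T}\chi(z-x)$ and $\beta_0(z)=\sum_x\omega(z-x,x)F_0(x)x$. Then $\bar\chi\ge\chi$ and $M\ge c\bar\chi^2$. Since $|\chi(z-x)^2-\chi(z)^2|\le2\bar\chi(z)d_\chi(z)$, we also have

$$|\beta|\le\bar\chi\,(\chi|\beta_0|+Cd_\chi).$$

Where $M=0$, we have $\beta=0$ and $\chi=0$. Elsewhere, $2\langle\beta,g\rangle+M|g|^2\ge\frac12M|g|^2-2|\beta|^2/M$. Consequently,

$$S\ge c\sum_z\chi^2|g|^2-C\mathcal E(\chi)-C\sum_z\chi^2|\beta_0|^2.\tag{16}$$

For $\omega\equiv1$, we have $\beta_0=0$, and (14) follows.

For (ii), write $g(0)=|g(0)|e$ with $|e|=1$, and put

$$q(\theta)=c_0\,\langle e,-\theta\rangle_+\,(\rho+|\theta|)^{-p-1}.$$

By Lemma 2, the law $F_{-\theta,q(\theta)}$ belongs to $\mathcal L$. Its outlier $x=-\theta$ moves $\theta$ to the origin. We multiply the inequality $\Delta_g(\theta,F_{-\theta,q(\theta)})\le\delta$ by $\chi(\theta)^2$ and sum over $\theta$. After dropping the nonnegative terms $q(\theta)|g(0)|^2$, we obtain

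$$S+2c_0|g(0)|\sum_\theta\frac{\chi(\theta)^2\langle e,-\theta\rangle_+^2}{(\rho+|\theta|)^{p+1}}\le\delta\sum_\theta\chi(\theta)^2,\tag{17}$$

where $S$ has the weights $\omega(\theta,x)=1-q(\theta)k(-\theta,x)$.

The lattice is invariant under sign changes and permutations of coordinates. Since $\chi$ is radial, we may therefore replace $\langle e,-\theta\rangle_+^2$ in (17) by $|\theta|^2/(2r)$.

It remains to bound $\beta_0$. The functions $q$ and $k(\cdot,x)$ are locally Lipschitz, and almost everywhere

$$q\le C(\rho+|\theta|)^{-p},\quad|\nabla q|\le C(\rho+|\theta|)^{-p-1},\quad|k|\le C(\rho+|\theta|)^2,\quad|\nabla k|\le C(\rho+|\theta|).$$

As $T$ is bounded and $\rho\ge1$, it follows that $|\omega(z-x,x)-\omega(z,x)|\le C(\rho+|z|)^{1-p}$. Moreover, Lemma 2 gives

$$\sum_x\omega(z,x)F_0(x)x=q(z)z.$$

Hence $|\beta_0(z)|\le C(\rho+|z|)^{1-p}$. Inserting (16) into (17) proves (15). □

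We use two standard cutoffs. For $R\ge a$, the function $\chi_R(\theta)=\min\{1,(2-|\theta|/R)_+\}$ satisfies

$$\mathcal E(\chi_R)\le CR^{r-2},\qquad \sum\chi_R^2\le CR^r.\tag{18}$$

For $r=2$ and large $R$, let $\tilde\chi_R(\theta)=\min\{1,(2-\log|\theta|/\log R)_+\}$, with $\tilde\chi_R(0)=1$. Its differences $d_{\tilde\chi_R}(z)$ are at most $C/(|z|\log R)$ and vanish outside $R/2\le|z|\le2R^2$. Therefore

$$\mathcal E(\tilde\chi_R)\le C/\log R,\qquad \sum\tilde\chi_R^2\le CR^4.\tag{19}$$

We now prove Lemma 4.

*Part (i).* The inequality $\Delta_g(\theta,F_0)\le\delta$ says that $\int|x+g(\theta+x)|^2dF_0\le r+\delta$. Keeping only $x=0$ gives $F_0(0)|g(\theta)|^2\le r+\delta$.

*Part (ii).* By translation, it suffices to show that $g(0)=0$. In the first two cases we allow $\delta\ge0$, for later use.

*The case $r\le2$.* For a $\delta$-safe field and a cutoff with $\chi(0)=1$, inequality (14) gives

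$$c|g(0)|^2-\Delta_g(0,F_0)\le C\mathcal E(\chi)+\delta\sum\chi^2.\tag{20}$$

If $\delta=0$, then $\Delta_g(0,F_0)\le0$. By (18) for $r=1$, and by (19) for $r=2$, the energy $\mathcal E(\chi)$ can be made arbitrarily small. Hence $g(0)=0$.

*The case $p<3$.* Use (15) with $\chi=\chi_R$ and $\rho=R$. The left side is at least $c|g(0)|R^{r+1-p}$. Since $2-2p\le-2$, the right side is at most $C(R^{r-2}+\delta R^r)$. Applying this to all translates of $g$ gives

$$\sup|g|\le CR^{p-3}(1+\delta R^2)\qquad(R\ge a).\tag{21}$$

For $\delta=0$, let $R\to\infty$.

*The case of large $\tau$.* Let $\Lambda_R=\{\theta\in\Lambda:|\theta|\le R\}$. Apply (14) with $\chi_R$ to the translates of the $0$-safe field $g$. By (18) and the Cauchy–Schwarz inequality,

$$\frac1{\#\Lambda_R}\sum_{\theta\in\Lambda_R}|g(z+\theta)|\le\frac CR\qquad(z\in\mathbf R^r,\ R\ge a).\tag{22}$$

Let $\tau\ge a$ be such that $g_\tau$ is $0$-safe. Write $g(0)=|g(0)|e$ with $|e|=1$, and put $q=c_04^{-p}$. For $\theta\in\Lambda_\tau$, the vector $v=2e-\theta/\tau$ satisfies $|v|\le3$ and $\langle v,e\rangle\ge1$. Thus $F_{v,q}\in\mathcal L$, and $\Delta_{g_\tau}(-v,F_{v,q})\le0$. Dropping the squares and multiplying by $\tau$ gives

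$$2q|g(0)|\le3\sum_{x\in T}F_0(x)\,|x|\,\big|g(\tau x-2\tau e+\theta)\big|.$$

Average over $\theta\in\Lambda_\tau$ and apply (22). This yields $|g(0)|\le C/\tau$, and $\tau$ can be arbitrarily large. □

### 6.5 Proof of Lemma 5

We have $L^\dagger Xy=\theta+\xi$ with $\theta=L^\dagger f$. The correction $h=-\mu L(L^*L)^{-1}G$ takes its values in $\mathcal R(A^*)$. It satisfies

$$\langle L\xi,h\rangle=-\mu\langle\xi,G\rangle,\qquad \|h\|^2=\mu^2\langle(L^*L)^{-1}G,G\rangle\le\mu|G|^2.$$

The first assertion follows from (8).

Here and in Section 6.7, we regard $\mathbf K^r$ as a real space with inner product $(x,z)=\Re\langle x,z\rangle$. For either field of scalars, Lemma 1(ii) gives

$$E|\xi|^2=r\sigma^2,\qquad E(\xi,\theta)^2\le\sigma^2|\theta|^2,\qquad E|\xi|^p\le K^p\sigma^p.\tag{23}$$

Put $z=\theta+\xi$ and $t(z)=\sqrt{b^2+|z|^2}$. From $t(z)^2-t(\theta)^2=2(\xi,z)-|\xi|^2$, we obtain

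$$t(\theta)^2\frac{(\xi,z)}{t(z)^2}=(\xi,z)-2\Big(\xi,\frac z{t(z)}\Big)^2+|\xi|^2\frac{(\xi,z)}{t(z)^2}.$$

The map $z\mapsto z/t(z)$ has norm at most $1$ and is $1/b$-Lipschitz. Hence

$$\Big(\xi,\frac z{t(z)}\Big)^2\le\Big(\xi,\frac\theta{t(\theta)}\Big)^2+\frac{2|\xi|^3}b.$$

Also $|z|/t(z)^2\le1/(2b)$. By (23) and the choice of $b$,

$$t(\theta)^2E\frac{(\xi,z)}{t(z)^2}\ge(r-2)\sigma^2-\frac{9K^3\sigma^3}{2b}\ge\frac{(r-2)\sigma^2}2.$$

Next, $t(\theta)\le t(z)(1+|\xi|/b)$ and $b\ge9\sigma\sqrt r$. Therefore

$$t(\theta)^2E\frac{|z|^2}{t(z)^4}\le E\Big(1+\frac{|\xi|}b\Big)^2\le\Big(\frac{10}9\Big)^2<2.$$

Combining the two estimates gives

$$t(\theta)^2\Psi_G(\theta)\le-\alpha(r-2)\sigma_0^2+2\alpha^2=-(r-2)^2\sigma_0^4/8.\qquad\square$$

### 6.6 Proof of Lemma 6

For $r=1$, use (20) and (18) with $R=\delta^{-1/2}$. For $r=2$ and $p>3$, use (20) and (19) with $R=\delta^{-1/5}$.

In the other two rows it suffices to bound $\sup|g|$, because $-\Delta_g(0,F_0)\le2\sqrt r\sup|g|$. For $p<3$, inequality (21) with $R=\delta^{-1/2}$ gives $\sup|g|\le C\delta^{(3-p)/2}$.

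For $r=2$ and $p=3$, use (15) with $\chi=\tilde\chi_R$ and $\rho=\sqrt R$. The lattice points with $\sqrt R\le|\theta|\le R$ contribute at least $c\log R$ to the sum on the left. On the right, $\sum_\theta(\rho+|\theta|)^{-4}\le C/R$. Hence

$$|g(0)|\log R\le C\Big(\frac1{\log R}+\delta R^4+\frac1R\Big).$$

Taking $R=\delta^{-1/5}$ and translating gives $\sup|g|\le C(\log(1/\delta))^{-2}$. □

### 6.7 Proof of Lemma 7

Put $\phi(t)=\Theta(t)/t^2$. By (11), $\Theta$ is nondecreasing, $\Theta(t)/t$ is nonincreasing, and

$$-2\phi\le t\phi'\le-\phi,\qquad t^2|\phi''|\le12\phi.$$

Since $|\nabla t|\le1$ and $\|\nabla^2t\|\le1/t$, the map $G(z)=\phi(t(z))z$ satisfies

$$|G(z)|\le\frac{\Theta(b)}b,\qquad\|G'(z)\|\le C\phi(t(z)),\qquad\|G''(z)\|\le C\frac{\phi(t(z))}{t(z)}.$$

Now fix $\theta$, and write $t=t(\theta)$ and $\phi=\phi(t)$. Consider the remainder

$$\mathrm{rem}(x)=\big(x,\,G(\theta+x)-G(\theta)-G'(\theta)x\big).$$

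If $|x|\le t/2$, then on the segment from $\theta$ to $\theta+x$ we have $t/2\le t(z)\le3t/2$ and $\phi(t(z))\le4\phi$. Taylor's formula gives

$$|\mathrm{rem}(x)|\le C\phi|x|^3/t\le C\phi|x|^st^{2-s}.$$

If $|x|>t/2$, then

$$|\mathrm{rem}(x)|\le2|x|\frac{\Theta(b)}b+C\phi|x|^2\le C|x|^pt^{1-p}\frac{\Theta(b)}b+C\phi|x|^st^{2-s}.$$

Thus (23) yields

$$t^2E|\mathrm{rem}(\xi)|\le C\Big[\Theta t^{2-s}+\frac{\Theta(b)}bt^{3-p}\Big].\tag{24}$$

For the linear term, we use (23), the identity $|\theta|^2=t^2-b^2$, and $t\phi'\le-\phi$:

$$E(\xi,G'(\theta)\xi)=\phi E|\xi|^2+\frac{\phi'}tE(\xi,\theta)^2\ge\frac{\sigma^2}{t^2}\Big[(r-2)\Theta+t\Theta'+\frac{b^2}{t^2}\Theta\Big].\tag{25}$$

Finally, $|G(\theta+x)|\le6\Theta/t$ for $|x|\le t/2$. Also $\Theta(b)/b\le\Theta$, and Chebyshev's inequality gives $\Pr(|\xi|>t/2)\le C/t^2$. Hence

$$E|G(\theta+\xi)|^2\le C\Theta^2/t^2.\tag{26}$$

Since $E(\xi,G(\theta))=0$, inequalities (24)–(26) give (12). □
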